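# An Exact Method for the Condensed Dual of the Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conn and Cornuéjols characterized the minimizers of the condensed dual of the uncapacitated facility location problem by a multiplier test. A failed test yields a descent direction, and this leads to a finite algorithm. We give a test whose failure yields a cut of guaranteed depth, independent of the profits and fixed costs. For $m$ clients and $n$ sites, the resulting randomized algorithm finds an exact minimizer, together with its multipliers, in an expected $O(n\min(m,n)\log mn)$ iterations and $O(mn^3\log mn)$ unit-cost arithmetic operations. The profits and the nonnegative fixed costs may be arbitrary reals, and degeneracy is allowed. For $m=n$ the bound is $O(n^4\log n)$; the earlier data-independent bounds known to us are of order at least $n^5$.

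## 1. Statement of the Problem

An instance of the uncapacitated facility location problem has clients $I=\{1,\dots,m\}$ and sites $J=\{1,\dots,n\}$, where $m,n\ge2$. Serving client $i$ from site $j$ earns a real profit $c_{ij}$, and opening site $j$ costs $f_j\ge0$. The strong linear programming relaxation is

$$\text{Max}\quad \sum_{i\in I}\sum_{j\in J}c_{ij}y_{ij}-\sum_{j\in J}f_jx_j \tag{1.1}$$

$$\sum_{j\in J}y_{ij}=1\quad(i\in I),\qquad 0\le y_{ij}\le x_j\le1\quad(i\in I,\ j\in J). \tag{1.2}$$

With $a^+=\max(a,0)$, its dual reduces to the *condensed dual*

$$\underset{u\in\mathbb R^m}{\text{Min}}\ F(u)=\sum_{i\in I}u_i+\sum_{j\in J}S_j(u)^+,\qquad S_j(u)=\sum_{i\in I}(c_{ij}-u_i)^+-f_j. \tag{1.3}$$

Conn and Cornuéjols [4, Theorem 2.1] gave necessary and sufficient optimality conditions for (1.3) and built an exact projection method on them. Their theorem does not quantify the progress made when the conditions fail. Their method is shown to be finite, with degeneracy treated separately, but no polynomial bound is given.

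We supply a quantitative test, and use it to produce a point and multipliers satisfying their conditions in expected time $O(mn^3\log mn)$. Throughout, time is the number of unit-cost operations on real numbers and random bits.

Section 2 states the results. Section 3 analyzes the test, and Section 4 gives the algorithm. Section 5 compares it with other exact methods, and Section 6 treats side constraints.

We first recall some earlier work. Erlenkotter's procedure [8] for (1.3) is a heuristic. Young [16] approximates the minimum-cost form of the relaxation within a factor $1+\epsilon$ in time $O(mn\log m/\epsilon^2)$. Exact solution is much harder: Průša and Werner [13] showed that the relaxation is essentially as difficult as general linear programming.

That *some* data-independent polynomial bound exists follows from Tardos [14]. The work closest to ours is that of Jiang [9] and of Dadush, Végh and Zambelli [7]. Both obtain exact solutions from cutting plane methods by lowering the dimension repeatedly. We use a single run of the cutting plane method of Jiang, Lee, Song and Wong [10], and never lower the dimension.

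## 2. Motivation and Theory

The theorem of [4] can be put as follows. A point $u$ minimizes $F$ if and only if there is $x\in[0,1]^n$ with

$$x_j=1\ \text{ if }S_j(u)>0,\qquad x_j=0\ \text{ if }S_j(u)<0, \tag{2.1}$$

$$\sum_{j:\,c_{ij}>u_i}x_j\ \le\ 1\ \le\sum_{j:\,c_{ij}\ge u_i}x_j\qquad\text{for all }i\in I. \tag{2.2}$$

The multipliers in [4] are $\lambda_j=-x_j$ and $\mu_i=\sum_{j:c_{ij}\ge u_i}x_j-1$. Our main result is the following.

**Theorem 2.1.** *There is a randomized algorithm which, for any real $c_{ij}$ and real $f_j\ge0$, returns an exact minimizer $u^*$ of (1.3) and an exact optimal solution $(x^*,y^*)$ of (1.1)–(1.2). The pair $(u^*,x^*)$ satisfies (2.1)–(2.2). The output is always correct. In expectation the algorithm makes $O(n\min(m,n)\log mn)$ iterations, each of amortized cost $O(mn+n^2)$, and $O(mn^3\log mn)$ operations in all.*

We search in the space of the multipliers $x$, using a penalized version of the condensed primal [4, Section 7], [5]. Put

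$$d=\min(m,n),\qquad N=mn+n,\qquad \Delta=(d+1)^{d+1},\qquad M=1+\max_jf_j.$$

For each client, order the sites so that the profits are $c_{i(1)}\ge\dots\ge c_{i(n)}$. We introduce $N$ *terms* $h$, each with a normal $a_h$, a right-hand side $b_h$ and a weight $w_h\ge0$.

i) For the *client term* $h=(i,k)$, $1\le k\le n$, the normal is the incidence vector of the first $k$ sites of client $i$, and $b_h=1$. The weight is $c_{i(k)}-c_{i(k+1)}$ if $k<n$, and $M$ if $k=n$.

ii) For the *site term* $h=j$, the normal is the $j$th unit vector, $b_h=0$ and $w_h=M$.

The function to be minimized over $\mathbb R^n$ is

$$\varphi(x)=f^Tx+\sum_hw_h(b_h-a_h^Tx)^+. \tag{2.3}$$

Let $A$ be the matrix with rows $a_h^T$. By partial sums, a product with $A$ or $A^T$ takes $O(N)$ operations. The data enter only through $f$, $w$ and the orderings, so the breakpoints of $\varphi$ lie on hyperplanes with $0,1$ coefficients.

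We perturb these hyperplanes. Let $X$ be the least power of two with $X\ge4N^{2d+2}$, and let $q=2n\Delta^2X$. Given integers $\xi_i$ $(i\in I)$ and $\xi'_j$ $(j\in J)$ in $\{1,\dots,X\}$, set

$$\tilde b_{(i,k)}=1+\xi_i/q,\qquad \tilde b_j=\xi'_j/q,\qquad r_h(x)=a_h^Tx-\tilde b_h.$$

Let $\tilde\varphi$ be (2.3) with $\tilde b$ in place of $b$.

A set of terms is *plain* if it contains at most one term of each client. A *basis* is a set $B$ of $n$ terms whose normals form a nonsingular matrix $A_B$.

We can now describe the test. Let $B$ be a plain basis, let $\rho>0$, and let $x\in\mathbb R^n$ satisfy

$$|r_h(x)|\ge n\Delta\rho\qquad\text{for all }h\notin B. \tag{2.4}$$

Compute multiplier estimates $\tau_h$, $h\in B$, from

$$\sum_{h\in B}\tau_ha_h=f-\sum_{h\notin B:\ r_h(x)<0}w_ha_h. \tag{2.5}$$

For every term define

$$t_h=\begin{cases}w_h&\text{if }r_h(x)<-\rho,\\ 0&\text{if }r_h(x)>\rho,\\ \text{the point of }[0,w_h]\text{ nearest to }\tau_h&\text{otherwise.}\end{cases} \tag{2.6}$$

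By (2.4), the last case arises only for $h\in B$. The result of the test is

$$g=f-\sum_ht_ha_h=\sum_{h\in B}(\tau_h-t_h)a_h. \tag{2.7}$$

It comes with a nearby point $\hat x$, determined by the following equations for $h\in B$:

$$a_h^T(\hat x-x)=\begin{cases}-\rho\,\operatorname{sign}(\tau_h-t_h)&\text{if }\tau_h\ne t_h,\\ -r_h(x)&\text{if }\tau_h=t_h\text{ and }|r_h(x)|\le\rho,\\ 0&\text{otherwise.}\end{cases} \tag{2.8}$$

**Theorem 2.2.** *Let $B$ be a plain basis and let $x$ satisfy (2.4).*

*(a) If $g=0$, then solutions $u^*,x^*,y^*$ of the unperturbed problem, as in Theorem 2.1, can be computed in $O(mn^2+n^3)$ operations.*

*(b) If $g\ne0$, then every $x'$ with $\tilde\varphi(x')\le\tilde\varphi(\hat x)$ satisfies*

$$g^T(x'-x)\le-\rho\|g\|/\sqrt n.$$

Here $\|\cdot\|$ is the Euclidean norm. The point of (b) is that the depth $\rho/\sqrt n$ of the cut does not involve $c$ or $f$.

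A small example shows why a gradient would not serve. Consider two sites that no client needs, with fixed costs $1$ and $\epsilon$, where $0<\epsilon\le\rho<1$. Without the perturbation, they contribute

$$x_1+\epsilon x_2+2(-x_1)^++2(-x_2)^+,$$

which is least at the origin. At $x=(\epsilon,1)$ the gradient is $(1,\epsilon)$, and its cut passes within $2\epsilon$ of the origin. The test gives $\tau=(1,\epsilon)$, $t=(1,0)$ and $g=(0,\epsilon)$. Its cut is at distance $1$ from the origin, however small $\epsilon$ is.

## 3. Proof of Theorem 2.2

We use four lemmas. Say that a vector $t$ with $0\le t\le w$ *agrees with $x'$ for $b$* if $t_h=w_h$ whenever $a_h^Tx'<b_h$, and $t_h=0$ whenever $a_h^Tx'>b_h$. For any $0\le t\le w$, comparison term by term gives

$$\varphi(x')\ \ge\ b^Tt+(f-A^Tt)^Tx', \tag{3.1}$$

with equality exactly when $t$ agrees with $x'$. The same holds for $\tilde\varphi$ and $\tilde b$. In particular, if $A^Tt=f$ and $t$ agrees with some point, then that point is a minimizer and $t$ agrees with every minimizer.

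**Lemma 3.1.** *A square submatrix of $A$ with at most $d+1$ client rows has determinant at most $\Delta$ in absolute value. If $B$ is a plain basis, then $|\det A_B|\le\Delta$, and for every $h$ the entries of $a_h^TA_B^{-1}$ are at most $\Delta$ in absolute value.*

*Proof:* Expansion along the site rows gives zero or, up to sign, a $0,1$ determinant of order at most $d+1$. A plain basis has at most $d$ client rows. By Cramer's rule, an entry of $a_h^TA_B^{-1}$ is a determinant with at most $d+1$ client rows divided by a nonzero integer. □

**Lemma 3.2.** *The vector $t$ of (2.6) agrees with $\hat x$ for $\tilde b$.*

*Proof:* The right-hand sides of (2.8) are at most $\rho$ in absolute value. For $h\notin B$, Lemma 3.1 gives $|r_h(\hat x)-r_h(x)|\le n\Delta\rho$. By (2.4), the sign of $r_h$ is not reversed. Nor is it reversed when $h\in B$ and $|r_h(x)|>\rho$.

It remains to consider $h\in B$ with $|r_h(x)|\le\rho$. If $\tau_h=t_h$, then $r_h(\hat x)=0$. If $\tau_h>t_h$, then $t_h=w_h$ and $r_h(\hat x)=r_h(x)-\rho\le0$. If $\tau_h<t_h$, then $t_h=0$ and $r_h(\hat x)=r_h(x)+\rho\ge0$. □

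**Lemma 3.3.** *Suppose that $A^Tt=f$ and that $t$ agrees with $\hat x$ for $\tilde b$. In $O(nN+n^3)$ operations one can find a point $x^\circ$ with which $t$ agrees for $b$.*

*Proof:* The point $\hat x$ minimizes $\tilde\varphi$. We first move it to a vertex, starting with an empty list of terms.

Choose $v\ne0$ orthogonal to the listed normals. Among the terms with $a_h^Tv\ne0$, take one minimizing $|r_h/a_h^Tv|$ at the current point. Move along $\pm v$ until this $r_h$ vanishes, and add $h$ to the list. If the step is nonzero, then $\tilde\varphi$ is affine on the segment extending that far on both sides of the current minimizer, and is therefore constant on it.

After $n$ steps we have a minimizer $\tilde x$ and a basis $B'$ with $r_h(\tilde x)=0$ for $h\in B'$. Each step costs $O(N+n^2)$ with incremental Gaussian elimination.

Every minimizer has $x_j\ge\tilde b_j>0$, because raising a smaller coordinate lowers $\tilde\varphi$ at a rate of at least $M-f_j$. Two residuals of the same client therefore cannot both vanish at $\tilde x$. Thus $B'$ is plain.

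Put $x^\circ=A_{B'}^{-1}b_{B'}$. By Lemma 3.1, each number $a_h^Tx^\circ-b_h$ is zero or at least $1/\Delta$ in absolute value. By the same lemma, it differs from $r_h(\tilde x)$ by at most

$$(n\Delta+1)X/q<1/\Delta.$$

Whenever it is nonzero, it therefore has the sign of $r_h(\tilde x)$. Since $t$ agrees with the minimizer $\tilde x$ for $\tilde b$, it agrees with $x^\circ$ for $b$. □

**Lemma 3.4.** *Suppose that $A^Tt=f$ and that $t$ agrees with $x^\circ$ for $b$. Set*

$$x_j^*=\min(x_j^\circ,1),\qquad u_i^*=c_{i(1)}-\sum_{k=1}^nt_{(i,k)}.$$

*Let $y^*$ fill each client's demand greedily, in that client's order of the sites, subject to $y^*_{ij}\le x_j^*$. Then $u^*$ and $(x^*,y^*)$ are optimal, and (2.1)–(2.2) hold.*

*Proof:* By (3.1), $x^\circ$ minimizes $\varphi$, with value $b^Tt$. Since $M>f_j$ for all $j$, we have $x^\circ\ge0$ and $\sum_jx^\circ_j\ge1$; otherwise raising a coordinate would lower $\varphi$. Truncation at $1$ preserves these inequalities and does not increase $\varphi$. So $(x^*,y^*)$ is feasible and $\varphi(x^*)=b^Tt$.

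The greedy assignment gives client $i$ the profit

$$c_{i(1)}-\sum_{k<n}w_{(i,k)}\big(1-a_{(i,k)}^Tx^*\big)^+.$$

The value of $(x^*,y^*)$ is thus $\sum_ic_{i(1)}-b^Tt=\sum_iu_i^*$.

If site $j$ has position $l$ for client $i$, then

$$c_{ij}-u_i^*=\sum_kt_{(i,k)}-\sum_{k<l}w_{(i,k)}\le\sum_{k\ge l}t_{(i,k)}.$$

The right-hand sides are nonnegative, and their sum over $i$ is $f_j-t_j\le f_j$. Hence $S_j(u^*)\le0$ and $F(u^*)=\sum_iu^*_i$. Both solutions are optimal by weak duality.

Finally, the difference of their values is

$$0=\sum_jx^*_j\big(-S_j(u^*)\big)+\sum_{i,j}\Big[x_j^*(c_{ij}-u^*_i)^+-y^*_{ij}(c_{ij}-u_i^*)\Big].$$

Every summand is nonnegative and so vanishes. The first sum gives (2.1). The second shows that $y^*_{ij}=x^*_j$ when $c_{ij}>u^*_i$ and $y^*_{ij}=0$ when $c_{ij}<u_i^*$, which gives (2.2). □

**Proof of Theorem 2.2.** Part (a) follows from Lemmas 3.2, 3.3 and 3.4. For (b), Lemma 3.2 and (3.1) give

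$$g^T(x'-\hat x)\le\tilde\varphi(x')-\tilde\varphi(\hat x)\le0.$$

From (2.7), (2.8) and $\|a_h\|\le\sqrt n$ we get

$$g^T(\hat x-x)=-\rho\sum_{h\in B}|\tau_h-t_h|\le-\rho\|g\|/\sqrt n.$$

Adding the two inequalities completes the proof. □

## 4. The Algorithm

We rely on one outside result. It is the feasibility theorem of [10, Theorem 1.1], stated for an oracle that never accepts a point.

**The cutting plane routine.** *There are an absolute constant $C$ and a randomized routine with the following property. Given $n$ and $0<\delta<1\le R$, the routine proposes points $p\in\mathbb R^n$ one at a time, and each is answered by a nonzero vector $g$. It stops after at most $Cn\log(nR/\delta)$ answers and $O(n^3\log(nR/\delta))$ operations of its own. With probability at least $3/4$, the set of points $p'\in[-R,R]^n$ satisfying all the cuts $g^T(p'-p)\le0$ then contains no ball of radius $\delta$.*

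We shall answer with cuts that always leave such a ball. The routine is then likely to propose a point at which the test returns $g=0$.

Two difficulties must be met. The hyperplanes close to a proposed point may have dependent normals, and then no basis satisfies (2.4). Also, we cannot afford to factorize a new basis at every iteration.

### Degeneracy

Define

$$D=\prod_{j\in J}[\tilde b_j,2],\qquad \alpha=\frac1{2n\Delta q},\qquad T(z)=\{h:|r_h(z)|\le\alpha\}.$$

Replacing a point by the nearest point of $D$ does not increase $\tilde\varphi$. Indeed, raising a coordinate to $\tilde b_j$ lowers $\tilde\varphi$. Once this has been done, lowering a coordinate to $2$ changes only the term $f_jx_j$.

For $z\in D$, two residuals of the same client differ by at least $1/q>2\alpha$. So $T(z)$ is plain.

**Lemma 4.1.** *Let the $\xi_i$ and $\xi'_j$ be independent and uniform on $\{1,\dots,X\}$. With probability at least $3/4$, the normals of $T(z)$ are linearly independent for every $z\in D$.*

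*Proof:* Call a plain set with minimally dependent normals a *circuit*. It has at most $n+1$ terms, of which $k$ are client terms, with $1\le k\le d+1$. Its relation $\sum_h\gamma_ha_h=0$ is unique up to scale. By Cramer's rule and Lemma 3.1, we may take the $\gamma_h$ to be nonzero integers with $|\gamma_h|\le\Delta$.

We count the circuits. Delete the columns belonging to the site terms of a circuit. On the remaining columns, the $k$ client rows have exactly one relation up to scale, since any such relation extends to the whole circuit. Some $k-1$ of these columns therefore determine the client coefficients. The client coefficients determine the site coefficients, and hence the circuit. So the number of circuits is at most

$$\sum_{k=1}^{d+1}N^kn^{k-1}\le N^{2d+2}.$$

If a circuit lies in $T(z)$, then

$$\Big|\sum_h\gamma_h\tilde b_h\Big|=\Big|\sum_h\gamma_hr_h(z)\Big|\le(n+1)\Delta\alpha<1/q.$$

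The sum on the left is a multiple of $1/q$, so it is zero. The terms of a plain set have independent perturbations, so this event has probability at most $1/X$. It does not depend on $z$, and a union bound finishes the proof. □

### Reusing the basis

We group the iterations into *stages* of length $d$. A stage has one basis, which contains $T(z)$ for the best point $z$ found before the stage.

The routine's points are carried into $x$-space by a map $\Theta$. During a stage, $\Theta$ is followed by a slight dilation about $z$. Its ratio is narrowed down gradually, so that the tested points avoid every hyperplane outside the basis. Convexity will show that the dilation does no harm to earlier cuts.

The parameters are

$$Q=\lceil C_0nd\log N\rceil,\qquad \eta=\frac{1}{Q(12N)^{d}},\qquad \rho=\frac{\alpha\eta}{3n\Delta},\qquad \delta=\frac\rho{3n}.$$

Since $1/\delta=Q\cdot N^{O(d)}$, a sufficiently large absolute constant $C_0$ ensures that

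$$Cn\log(3n/\delta)\le Q. \tag{4.1}$$

**Algorithm**

(1) Draw the perturbation. Set $z=(\tfrac12,\dots,\tfrac12)$ and let $\Theta$ be the identity. Start the cutting plane routine with $R=3$ and radius $\delta$.

(2) Open a stage. If the normals of $T(z)$ are dependent, return to (1). Otherwise complete $T(z)$ with site terms to a plain basis $B$, and factorize $A_B$. Set $\Lambda=[0,1/Q]$.

(3) If the routine has stopped, return to (1). Otherwise take its next point $p$ and put
$$x(\theta)=z+(1+\theta)\big(\Theta(p)-z\big).$$

(4) Mark the values of $\theta$ at which $r_h(x(\theta))=0$ for some $h\notin B$, or $r_h(x(\theta))=\pm\rho$ for some $h\in B$. Residuals that are constant in $\theta$ are ignored. Bisect $\Lambda$ a total of $\lfloor\log_22N\rfloor+1$ times, each time keeping a half with the least number of marks in its interior. Replace $\Lambda$ by the closed middle third of the result.

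(5) Compute $g$ at $x(\theta)$ by (2.5)–(2.7), for any $\theta\in\Lambda$. If $g=0$, output the solutions of Theorem 2.2(a) and stop. Otherwise answer the routine with $g$. If the stage has had fewer than $d$ iterations, go to (3).

(6) Close the stage by fixing one $\theta\in\Lambda$. For each iteration of the stage, compute the point $\hat x$ belonging to its $x(\theta)$. Replace $\Theta$ by the map $p\mapsto z+(1+\theta)(\Theta(p)-z)$. Among $z$ and the points $\hat x$, choose one with the least value of $\tilde\varphi$, and let the new $z$ be the point of $D$ nearest to it. Go to (2).

An *iteration* is one pass through (3)–(5). An *attempt* is the computation from one execution of (1) until the next, or until the algorithm stops.

### Termination of the algorithm

**Lemma 4.2.** *After step (4), the point $x(\theta)$ satisfies (2.4) for every $\theta\in\Lambda$. The vector $g$ is the same for all these $\theta$.*

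*Proof:* There are at most $2N$ marks, and each bisection at least halves the number of interior marks. None remains in the interior after the last bisection. The middle third has at least $1/(12N)$ of the original length, and its distance from every mark is at least its own length. As a stage has at most $d$ iterations, this distance is at least $\eta$.

Let $h\notin B$. The affine function $r_h(x(\theta))$ takes the value $r_h(z)$ at $\theta=-1$, and $|r_h(z)|>\alpha$ because $T(z)\subseteq B$. If the function is constant, (2.4) holds for $h$. Otherwise let $\theta_h$ be its zero. For $\theta\in\Lambda\subseteq[0,1]$,

$$|r_h(x(\theta))|=|r_h(z)|\,\frac{|\theta-\theta_h|}{|1+\theta_h|}\ \ge\ \alpha\,\frac{|\theta-\theta_h|}{2+|\theta-\theta_h|}\ \ge\ \frac{\alpha\eta}3=n\Delta\rho.$$

Finally, $g$ depends only on the signs of the residuals outside $B$ and on the positions of those in $B$ relative to $\pm\rho$. These do not vary on $\Lambda$. □

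The intervals of a stage are nested. The answers already given are therefore exactly those that belong to the value of $\theta$ fixed in step (6).

**Lemma 4.3.** *After step (1), and after each step (6), the following holds. If $x'\in D$ and $\tilde\varphi(x')\le\tilde\varphi(z)$, then $\Theta^{-1}(x')\in D$, and the ball of radius $\delta$ about $\Theta^{-1}(x')$ satisfies every cut of the current attempt.*

*Proof:* This is clear after step (1). Suppose that a stage changes $z,\Theta$ into $z_1,\Theta_1$. Let $x'\in D$ satisfy $\tilde\varphi(x')\le\tilde\varphi(z_1)$. Then

$$\Theta_1^{-1}(x')=\Theta^{-1}(x''),\qquad\text{where }x''=\frac{x'+\theta z}{1+\theta}.$$

Since $\tilde\varphi(z_1)\le\tilde\varphi(z)$, convexity gives $x''\in D$ and $\tilde\varphi(x'')\le\tilde\varphi(z)$. The induction hypothesis, applied to $x''$, settles membership in $D$ and the cuts of earlier stages.

Now take a cut $(p,g)$ of the present stage. By Lemma 4.2, it is the result of the test at $x=\Theta_1(p)$. The choice of $z_1$ gives $\tilde\varphi(x')\le\tilde\varphi(\hat x)$.

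By (4.1), at most $Q$ stages have received a point. The linear part of $\Theta_1$ is therefore multiplication by a scalar $\sigma$ with $1\le\sigma\le(1+1/Q)^Q<3$. Theorem 2.2(b) yields

$$g^T\big(\Theta_1^{-1}(x')-p\big)=\frac{g^T(x'-x)}{\sigma}\le-\frac{\rho\|g\|}{3\sqrt n}\le-\delta\|g\|.$$

So the whole ball satisfies this cut. □

**Proof of Theorem 2.1.** Any output is correct by Lemma 4.2 and Theorem 2.2(a), whatever the random choices.

An attempt can fail in two ways. It fails in step (2) with probability at most $1/4$, by Lemma 4.1. Suppose that it fails because the routine stops. Imagine the current stage closed by step (6), and apply Lemma 4.3 with $x'=z$. We obtain a ball of radius $\delta$ in $[-3,3]^n$ that satisfies all the cuts. This event has probability at most $1/4$.

The expected number of attempts is thus at most two. Each has at most $Q=O(nd\log mn)$ iterations.

It remains to count operations. The set $T(z)$ is found in $O(N)$ operations. If it has more than $n$ terms, it is dependent. Otherwise it has at most $d$ client rows. We apply Gaussian elimination to these rows, on the columns that have no site term in $T(z)$. In $O(d^2n)$ operations this tests independence and selects pivot columns. The site terms of all the other columns complete the basis.

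With this factorization, a system with matrix $A_B$ or $A_B^T$ is solved in $O(dn)=O(N)$ operations. Hence steps (2) and (6) cost $O(dN)$ per stage. Steps (3)–(5) cost $O(N)$ per iteration, since the number of marks to be examined halves at each bisection.

The routine contributes $O(n^2Q)$ operations per attempt. Sorting the profits, drawing the perturbation and the final use of Theorem 2.2(a) are within the same total,

$$O\big(Q(mn+n^2)\big)=O\big(n^2d(m+n)\log mn\big)=O(mn^3\log mn).\qquad\square$$

### Remarks

(a) Several ingredients are classical. Perturbing the right-hand side to remove degeneracy goes back to Charnes [2]. Treating nearly tight constraints as active is standard in feasible direction methods. The point $\hat x$ minimizes $\tilde\varphi$ over a small parallelepiped, in the spirit of the Boxstep method [12]. Testing a point on the line through a proposal and an incumbent resembles the in-out separation of [1]. The contribution here is the data-independent depth in Theorem 2.2 and its use, through the dilations, in a single run with one factorization per stage.

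(b) Theorem 2.1 counts arithmetic operations, as [10] does. We make no claim about bit lengths inside the cutting plane routine. That routine uses fast matrix multiplication, and our tolerances are exponentially small, so we also make no claim about practical speed.

## 5. Relationship with Other Exact Methods

We compare bounds for $m=n$, where Theorem 2.1 gives $O(n^2\log n)$ iterations and $O(n^4\log n)$ operations. When $m$ and $n$ are very unequal, sampling methods such as Clarkson's [3] may be preferable.

An iteration of the method of [4] costs about as much as a simplex iteration in $m$ variables. Our amortized cost has the same order. Our iterates are multipliers, however, and we prove nothing about the number of iterations of their method.

Tardos's algorithm [14], and its refinement by Dadush, Natura and Végh [6], apply to the full program (1.1)–(1.2). With $\Theta(n^2)$ rows and columns, their bounds are of order at least $n^8$.

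Dadush, Végh and Zambelli [7] find exact primal and dual solutions for a linear objective in $n$ variables, by up to $n$ successive cutting plane runs. They use $O(n^2\log(n/\delta_0))$ oracle calls and $O(n^4\log(n/\delta_0)+n^5\log\log(1/\delta_0))$ operations, where $\delta_0$ is a condition number. For $0,1$ systems, $\log(1/\delta_0)$ can be of order $n\log n$. Their bounds then become $O(n^3\log n)$ calls and $O(n^5\log n)$ operations, already for fractional set covering, which is a special case of our problem. We save a factor $n$ in both, although we need the hyperplanes to be listed explicitly.

Jiang's algorithm [9] applies directly to $\varphi$, and its number of subgradient evaluations has the same order as our number of iterations. It relies on lattice reduction, and it returns a minimizer without the multipliers from which $u^*$ is formed. The faster version [11] treats integer minimizers in a ball of radius $R$ in $O(n^4\log nR)$ operations. Even if a common denominator of the minimizer were known, clearing it could make $\log R$ of order $n\log n$. The bound would again be $O(n^5\log n)$.

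Finally, linear programs can now be solved to high accuracy in matrix multiplication time [17]. In the set covering case, one could fix a constraint after each solve to $\Theta(n\log n)$ bits, in the manner of [6], [14]. This costs $n^{2+\omega+o(1)}$ operations, where $\omega\ge2$ is the matrix multiplication exponent. The cost exceeds $n^4$ by a polynomial factor unless $\omega=2$.

## 6. Extensions

The orderings of the sites were used to obtain the parameter $d$, to form products quickly, and to interpret the multipliers. Without them we get a general statement.

**Theorem 6.1.** *Let $\varphi$ have the form (2.3), with real $f$, real $w\ge0$, normals in $\{0,\pm1\}^n$ and integer $b_h$. Let $\mathcal P$ be a nonempty polytope given by $0\le x_j\le1$ and by further inequalities with $0,\pm1$ coefficients and integer right-hand sides. Let $N$ be the total number of terms and inequalities, and suppose that products with their matrix and its transpose take at most $K\ge N$ operations. Then a minimizer of $\varphi$ over $\mathcal P$, with its multipliers, can be found exactly in an expected $O(n^2(K+n^2)\log N)$ operations.*

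*Proof:* Take $d=n$, so that $\Delta$ bounds every minor. Put $W=\|f\|_\infty+\sum_hw_h$.

At an optimum, some subgradient of $\varphi$ is a nonnegative combination of independent normals of tight inequalities. The entries of this subgradient are at most $W$ in absolute value, so the coefficients are at most $n\Delta W$. Turn each inequality into a term of weight greater than $n\Delta W$. The unconstrained minimizers of the new function are then exactly the constrained minimizers of $\varphi$. Choose the weight of the bounds $0\le x_j\le1$ so that it also exceeds $\|f\|_\infty$ plus the sum of all the other weights.

Give each term its own perturbation, call every set of terms plain, and let $D$ be the box defined by the perturbed bounds. Passing to the nearest point of $D$ again does not increase $\tilde\varphi$. There are at most $N^{n+1}$ circuits.

Lemmas 3.2, 3.3 and 4.1–4.3 and Theorem 2.2(b) hold with the same proofs. Lemma 3.3 supplies the minimizer and the multipliers. A factorization costs $O(n^3)$ once every $n$ iterations, and an iteration costs $O(K+n^2)$. □

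Theorem 6.1 covers the relaxation with the $p$-median constraint $\sum_jx_j=p$, and with other $0,\pm1$ side constraints on the openings. It also gives an exact algorithm for any feasible linear program over such a polytope $\mathcal P$, with an arbitrary real objective.

General capacities place arbitrary real numbers in the normals, and our argument does not apply to them. We also leave open whether Theorem 2.1 can be matched deterministically.
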